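# A Short Proof for Collaborative Pure Exploration in Kernel Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the fixed-confidence guarantee of Du, Chen, Kuroki and Huang for their algorithm CoKernelFC. The hard step is to round a fractional sample allocation to actual pulls, which the original proof imports from the experimental design literature. We do it by maximizing one penalized determinant and checking what happens when a single arm is added or deleted. The statistical analysis then reduces to a single one-sided inequality. The original proof uses two premises that its theorem does not state, and under them we obtain exactly the published bound. We also prove a bound without these premises, and show by examples that the two resulting corrections cannot be omitted.

## 1 Introduction

Pure exploration (Even-Dar et al., 2006) asks a learner to find the best of finitely many arms from noisy rewards. In the Collaborative Pure Exploration in Kernel Bandit (CoPE-KB) model of Du et al. (2023), $V$ agents with $n$ arms each solve related tasks of this kind and exchange short messages. The main theorem of that paper, its Theorem 1, concerns the algorithm CoKernelFC with a sufficiently small regularization parameter. It states that, with probability at least $1-\delta$, all best arms are found in $O(\log\Delta_{\min}^{-1})$ communication rounds, with per-agent sample complexity

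$$
S=O\left(\frac{\rho^*}{V}\log\Delta_{\min}^{-1}\Big(\log\frac{nV}{\delta}+\log\log\Delta_{\min}^{-1}\Big)+\frac{\tilde d(\lambda_1)}{V}\log\Delta_{\min}^{-1}\right).\tag{1}
$$

Here $\rho^*$ is the problem hardness, $\Delta_{\min}$ is the smallest reward gap, and $\tilde d(\lambda_1)$ is an effective dimension of the first sample allocation.

Much of the work behind (1) lies outside that paper. The algorithm must convert a distribution over arms into a short list of pulls that is nearly as informative. For this, Du et al. invoke the project-then-round theorem of Camilleri et al. (2021), which invokes the regret-minimization theorem of Allen-Zhu et al. (2021). We replace this chain by an elementary extremal argument.

Our contributions are as follows.

- **Rounding.** We round a regularized design by choosing one maximizer (Lemma 1). The proof needs no regret bound, moving barrier, interlacing family or matrix concentration.
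- **Elimination.** One lower bound on the estimated gaps gives correctness, the number of rounds and the sample complexity (Theorem 1). It replaces a two-sided concentration lemma over all pairs and two separate inductions. The whole proof quotes only the three textbook facts in Appendix C.
- **The exact statement.** The proof of Du et al. absorbs the first round into the main term, which is justified for bounded gaps. It also bounds every rounding threshold by that of round 1. With these premises we obtain (1) as published. Without them (1) can fail (Proposition 1), and we prove the corrected bound. For bounded gaps, the correction is $O(1)$ samples per agent per round.

All proofs are in the appendix, and Appendix A contains the entire proof of the theorem. We do not treat the separate fixed-budget result of Du et al.

## 2 Related Work

**Collaborative and Kernel Pure Exploration.** Hillel et al. (2013) and Tao et al. (2019) study agents who share one unstructured task. The elimination scheme of CoKernelFC comes from Fiez et al. (2019), as does the comparison of each round's design value with $\rho^*$. We keep both ideas, along with the usual split of the ridge error into noise and bias. Camilleri et al. (2021) also show how to avoid rounding with a robust estimator. That estimator uses the individual outcomes, whereas CoKernelFC transmits only averages.

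**Rounding of Designs.** Rounding every weight up is trivial, but can cost order $nV$ extra pulls per round, which is too many for (1). Spectral rounding with linearly many points has been proved in three ways:

- by regret minimization (Allen-Zhu et al., 2021; see Chen and Biros, 2025, for ridge regression);
- by interlacing polynomials (Lau et al., 2024);
- by the barrier method of Batson et al. (2012), as developed by Bartel et al. (2022) and Chkifa et al. (2026).

Each of these constructs the sample iteratively and controls a potential or a polynomial root at every step. Chkifa et al. treat kernel spaces by separating a finite-dimensional part from a tail of small trace, a standard split that we use in Lemma 2. Dereziński et al. (2020) obtain effective-dimension bounds for particular design criteria from determinantal point processes.

**Determinant Maximization.** The closest ancestor of our argument is the exchange method for D-optimal design (Fedorov, 1972), whose local optima are analyzed by Madan et al. (2019). A linear penalty on total mass appears in continuous D-optimal design (Piazzon, 2022). Subtracting the desired lower bound from the design matrix is the barrier idea of Batson et al. We combine these ingredients in one static objective, and have not found this combination in earlier work. Our claim concerns the simplicity of the proof. We do not claim that Lemma 1 is beyond the earlier methods.

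## 3 Collaborative Pure Exploration in Kernel Bandit (CoPE-KB)

**Agents and Rewards.** Agent $v\in[V]$ has a set $\mathcal X_v$ of $n\ge2$ arms, and $\mathcal X$ is the disjoint union of these sets. Each arm $x$ has a feature vector $\phi_x$ in a Hilbert space, with inner products given by a known kernel. Pulling $x$ returns $\phi_x^\top\theta^*$ plus fresh, independent, zero-mean, 1-sub-Gaussian noise.

Each agent has a unique best arm $x_{v,*}$. For $x\in\mathcal X_v$, put

$$
g_x=\phi_{x_{v,*}}-\phi_x,\qquad \Delta_x=g_x^\top\theta^*.
$$

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps.

**Kernel and Designs.** Du et al. use the product of a task kernel and an arm kernel. We allow any kernel. We work in the span of the $\phi_x$, which has dimension at most $nV$. Projecting $\theta^*$ onto this span preserves all rewards and does not increase its norm.

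Fix a regularization parameter $\xi>0$. A *design* is a probability distribution $\lambda$ on $\mathcal X$. Write $\|u\|_B^2=u^\top Bu$, and define

$$
M(\lambda)=\sum_x\lambda_x\phi_x\phi_x^\top,\qquad A(\lambda)=\xi I+M(\lambda),\qquad
\rho^*=\min_\lambda\max_{x:\Delta_x>0}\frac{\|g_x\|^2_{A(\lambda)^{-1}}}{\Delta_x^2}.
$$

Let $\tilde d(\lambda)$ be the number of eigenvalues of $M(\lambda)$ that exceed $\xi$.

**Communication and Objective.** In a communication round, each agent broadcasts $O(n)$ numbers. The agents must identify all best arms with probability at least $1-\delta$. The per-agent sample complexity $S$ is the total number of pulls divided by $V$. Logarithms inside $O(\cdot)$ are read as at least 1.

## 4 Fixed-Confidence CoPE-KB

We first recall the algorithm, then present the rounding procedure and the guarantee.

### 4.1 Algorithm CoKernelFC

**Algorithm 1 (Du et al., 2023).** Set $\varepsilon=1/10$ and $\ell_r=\log(4n^2Vr^2/\delta)$. Initially all arms are active. An *active pair* consists of two active arms of the same agent. In round $r=1,2,\dots$:

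1. Compute a minimizer $\lambda_r$ and the value $\rho_r$ of
$$\min_\lambda\ \max_{\text{active pairs }(x,x')}\|\phi_x-\phi_{x'}\|^2_{A(\lambda)^{-1}}.$$
2. Set $N_r=\max\{\lceil32(1+\varepsilon)^24^r\rho_r\ell_r\rceil,\tau_r\}$, where the integer $\tau_r\ge1$ is the threshold required by the rounding procedure.
3. Round $\lambda_r$ to arms $s_1,\dots,s_{N_r}$. Their owners pull them and observe $y_1,\dots,y_{N_r}$.
4. Broadcast the count and average outcome of each arm. From these compute
$$G_r=N_r\xi I+\sum_j\phi_{s_j}\phi_{s_j}^\top,\qquad\hat\theta_r=G_r^{-1}\sum_j\phi_{s_j}y_j.$$
5. Discard every $x$ for which some active pair $(x',x)$ has $(\phi_{x'}-\phi_x)^\top\hat\theta_r\ge2^{-r}$. Stop if each agent has one active arm.

The kernelized estimator of Du et al. is this $\hat\theta_r$, rewritten with the identity $(cI+\Phi^\top\Phi)^{-1}\Phi^\top=\Phi^\top(cI+\Phi\Phi^\top)^{-1}$.

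The rounding procedure is an input to the algorithm. We call it *valid* if, in every round,

$$
\|\phi_x-\phi_{x'}\|^2_{G_r^{-1}}\le\frac{2(1+\varepsilon)\rho_r}{N_r}\quad\text{for all active pairs }(x,x').\tag{2}
$$

This is the guarantee that the original analysis requires from its rounding subroutine.

### 4.2 Rounding, Communication and Computation

**Rounding.** Define the ridge degrees of freedom and their maximum by

$$
d(\lambda)=\operatorname{tr}\big(M(\lambda)A(\lambda)^{-1}\big),\qquad d^*=\max_\lambda d(\lambda).
$$

**Lemma 1 (Rounding).** *For every design $\lambda$ and every positive integer $N\ge24d^*$, there are arms $s_1,\dots,s_N$, with repetitions allowed, such that*

$$
N\xi I+\sum_{j=1}^N\phi_{s_j}\phi_{s_j}^\top\succeq\frac N2A(\lambda).
$$

Taking inverses gives (2), so Lemma 1 supplies a valid procedure with threshold $\lceil24d^*\rceil$.

The proof reverses the usual roles of size and quality. It considers all multisets, of any size, that satisfy the matrix inequality strictly. Among them it maximizes the determinant of the surplus, discounted by $2/3$ for each arm used. The maximizer turns out to have at most $N$ arms.

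To compare $d^*$ with the quantities in (1), let $m$ be the least positive integer such that some $m$-dimensional subspace contains the feature vector of at least one arm of every agent. Always $m\le V$, and $m=1$ when the tasks are identical.

**Lemma 2 (Dimension).** *Every design $\lambda$ satisfies*

$$
\tfrac12\tilde d(\lambda)\le d(\lambda)\le\tilde d(\lambda_1)+m+2\rho_1.
$$

**Communication and Computation.** The rounding depends only on the kernel, $\xi$, $\lambda_r$ and $N_r$. With a common tie-breaking rule, all agents compute the same list without extra messages. The theorem makes no claim about running time, but local search can replace exact maximization (Appendix B.2).

### 4.3 Theoretical Performance of CoKernelFC

Let $R=\max\{1,\lceil\log_2(4/\Delta_{\min})\rceil\}$.

**Theorem 1 (Fixed-Confidence Upper Bound).** *Assume $\sqrt{\xi\rho_1}\,\|\theta^*\|\le\Delta_{\min}/3$.*

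*(a) Run CoKernelFC with any valid rounding procedure whose thresholds are at most $\tau$. With probability at least $1-\delta$, it returns all best arms within $R$ communication rounds, and*

$$
S\le10^4\,\frac{\rho^*}{V}\,(R+\Delta_{\max}^2)\log\frac{4n^2VR^2}{\delta}+\frac{\tau}{V}R.
$$

*(b) The procedure of Lemma 1 is valid with*

$$
\tau=O\big(\tilde d(\lambda_1)+m+\Delta_{\max}^2\rho^*\big).
$$

*Any thresholds of the form $\tau_r=O(\tilde d(\lambda_r))$ obey the same bound.*

**Remark 1.** Du et al. assume $\sqrt{\xi\rho_1}\,\|\theta^*\|\le\Delta_{\min}/(32(1+\varepsilon))$, which implies our hypothesis. The two premises behind their final summation are $\Delta_{\max}=O(1)$ and $\tau=O(\tilde d(\lambda_1))$. Substituting these in part (a) gives exactly (1).

**Interpretation.** Part (b) removes every assumption on rounding. For bounded gaps, it gives (1) with $\tilde d(\lambda_1)+m$ in place of $\tilde d(\lambda_1)$. Since $m\le V$, this is still (1) whenever the expression in (1) is at least of order $R$, that is, one sample per agent per round. It is also still (1) in the two extreme cases of identical tasks and mutually orthogonal tasks, because then $m\le\tilde d(\lambda_1)$ (Appendix B.1).

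In general, neither $\Delta_{\max}$ nor $m$ can be deleted.

**Proposition 1.** *Fix $\delta=1/2$. There are instances of the following two kinds, all satisfying the condition of Du et al. on $\xi$.*

*(a) For $V=1$ and any $n\ge3$: the bound (1) is $O(n)$, but $S\ge n\log n$ for every rounding procedure. Here $\Delta_{\max}=n$.*

*(b) For $n=2$ and arbitrarily large $V$, with $\|\theta^*\|=1$ and rewards in $[0,1]$: for a suitable choice of optimal designs, the bound (1) is $O(V^{-1}\log^2V)$. However, $S\ge1/10$ for every valid rounding procedure, and $S=\Omega(V^{-1/2})$ for every procedure, valid or not. Here $m=V$.*

**Remark 2.** In example (b), $\tilde d(\lambda_1)\le1$, yet (2) needs $V/10$ pulls. So the threshold $O(\tilde d(\lambda))$ stated in Theorem 2 of Camilleri et al. (2021) cannot hold in general, because many small eigenvalues can matter collectively. This does not affect their robust estimator.

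## 5 Conclusion

In this paper, we prove the fixed-confidence guarantee of CoKernelFC from elementary linear algebra and a scalar tail bound. One penalized determinant replaces the imported rounding theory, and one inequality drives the elimination analysis. The proof also makes explicit two small corrections that the statement needs to hold on all instances.

# Appendix

## A Proofs for the Fixed-Confidence Setting

### A.1 Proof of Lemma 1

Put $\gamma=N\xi/2$. For a finite multiset $T$ of arms, define the surplus

$$
D_T=N\xi I+\sum_{x\in T}\phi_x\phi_x^\top-\frac N2A(\lambda)
=\gamma I+\sum_{x\in T}\phi_x\phi_x^\top-\frac N2M(\lambda).
$$

Among all $T$ with $D_T\succ0$, choose one that maximizes

$$
(2/3)^{|T|}\det D_T.
$$

A maximizer exists, because $N$ copies of every arm are feasible and $\det D_T$ grows only polynomially in $|T|$. It suffices to show that $t:=|T|\le N$, since we may then pad $T$ with arbitrary arms.

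Write $D=D_T$ and $a_x=\phi_x^\top D^{-1}\phi_x$.

- Adding $x$ multiplies the objective by $\frac23(1+a_x)$. Hence $a_x\le\frac12$ for every arm.
- Since $a_x<1$, deleting a copy of $x\in T$ is feasible. It multiplies the objective by $\frac32(1-a_x)$. Hence $a_x\ge\frac13$ for $x\in T$.

Therefore

$$
\frac t3-\frac N4\le\sum_{x\in T}a_x-\frac N2\sum_x\lambda_xa_x=\operatorname{tr}(I-\gamma D^{-1}).\tag{3}
$$

Suppose that $t>N$. Let $\mu$ be the empirical distribution of $T$, and let $\alpha_i$ be the eigenvalues of $M(\mu)$. We have $D\preceq\gamma I+tM(\mu)$ and $\gamma+t\alpha_i\ge\frac N2(\xi+\alpha_i)$, so

$$
\operatorname{tr}(I-\gamma D^{-1})\le\sum_i\frac{t\alpha_i}{\gamma+t\alpha_i}\le\frac{2t}{N}\,d(\mu)\le\frac t{12}.\tag{4}
$$

Together, (3) and (4) give $t\le N$, a contradiction. ∎

### A.2 Proof of Lemma 2

Each eigenvalue of $M(\lambda)$ above $\xi$ contributes at least $1/2$ to $d(\lambda)$. This gives the first inequality.

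For the second, let $U$ be spanned by the subspace defining $m$ and by the eigenvectors of $M(\lambda_1)$ with eigenvalue above $\xi$. Let $Q$ be the orthogonal projection onto $U^\perp$. Its range lies in the span of the eigenvectors of $A(\lambda_1)$ with eigenvalue at most $2\xi$, so $Q\preceq2\xi A(\lambda_1)^{-1}$.

For every arm $x$, the same agent has an arm $x'$ with $\phi_{x'}\in U$. Thus

$$
\|Q\phi_x\|^2=\|Q(\phi_x-\phi_{x'})\|^2\le2\xi\rho_1.
$$

The matrix $W=M(\lambda)A(\lambda)^{-1}$ satisfies $W\preceq I$ and $W\preceq M(\lambda)/\xi$. Applying the first bound on $U$ and the second on $U^\perp$ gives

$$
d(\lambda)=\operatorname{tr}W\le\dim U+\frac1\xi\sum_x\lambda_x\|Q\phi_x\|^2\le\tilde d(\lambda_1)+m+2\rho_1.\qquad∎
$$

### A.3 Proof of Theorem 1

**One inequality.** Consider a round $r$ that begins with all best arms active. Condition on the past and on $s_1,\dots,s_{N_r}$. We claim that each active suboptimal arm $x$ satisfies

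$$
g_x^\top\hat\theta_r>\frac{\Delta_x}{2}-2^{-r}\tag{5}
$$

except with probability $e^{-\ell_r}$.

Let $w=G_r^{-1}g_x$, and let $\eta_j$ be the noise in $y_j$. The definitions of $\hat\theta_r$ and $G_r$, together with (2), give

$$
g_x^\top\hat\theta_r-\Delta_x=\sum_j(w^\top\phi_{s_j})\eta_j-N_r\xi\,w^\top\theta^*,
$$

$$
\sum_j(w^\top\phi_{s_j})^2+N_r\xi\|w\|^2=\|g_x\|^2_{G_r^{-1}}\le\frac{2.2\rho_r}{N_r}\le\frac{4^{-r}}{2\ell_r}.
$$

The second line controls both terms of the first. The noise sum is at most $-2^{-r}$ with probability at most $e^{-\ell_r}$. Active sets only shrink, so $\rho_r\le\rho_1$, and the bias satisfies

$$
N_r\xi\,|w^\top\theta^*|\le\sqrt{2.2\,\xi\rho_1}\,\|\theta^*\|\le\Delta_x/2.
$$

This proves the claim. Since $\sum_r nVe^{-\ell_r}=\sum_r\delta/(4nr^2)<\delta$, with probability at least $1-\delta$ inequality (5) holds for all such rounds and arms. We work on this event.

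**Correctness and rounds.** By (5), $-g_x^\top\hat\theta_r<2^{-r}$. So no round can be the first to discard a best arm.

A suboptimal arm that survives round $r$ has $g_x^\top\hat\theta_r<2^{-r}$, and (5) then gives $\Delta_x<4\cdot2^{-r}$. Hence the algorithm stops by round $R$ with the correct answers.

**Samples.** Evaluate step 1 at the design that attains $\rho^*$. Since $\phi_x-\phi_{x'}=g_{x'}-g_x$, the triangle inequality gives

$$
\rho_r\le4\rho^*\max_{x\text{ active in round }r}\Delta_x^2.
$$

Thus $\rho_1\le4\Delta_{\max}^2\rho^*$. For $r\ge2$, all active gaps are below $8\cdot2^{-r}$, so $4^r\rho_r\le256\rho^*$. Summing $N_r\le39\cdot4^r\rho_r\ell_R+\tau$ over at most $R$ rounds yields

$$
VS\le39\rho^*\ell_R\,(16\Delta_{\max}^2+256R)+\tau R.
$$

This proves (a).

For (b), Lemma 2 and the deterministic bound $\rho_1\le4\Delta_{\max}^2\rho^*$ give

$$
\tfrac12\tilde d(\lambda_r)\le d^*\le\tilde d(\lambda_1)+m+8\Delta_{\max}^2\rho^*.
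$$

Lemma 1 gives a valid procedure with threshold $\lceil24d^*\rceil$, which completes the proof. ∎

## B Omitted Discussion

Nothing in this section is needed for Theorem 1.

### B.1 Identical and Orthogonal Tasks

Suppose that a nonzero $g_x$ lay in the span of the eigenvectors of $M(\lambda_1)$ with eigenvalue at most $\xi$. Then $\|g_x\|^2\le2\xi\rho_1$. The hypothesis on $\xi$ would give $\Delta_x^2\le\frac29\Delta_{\min}^2$, which is impossible.

Hence $\tilde d(\lambda_1)\ge1$, which covers identical tasks. If different agents' features are mutually orthogonal, then $M(\lambda_1)$ is block diagonal and the argument applies to each block. In that case $\tilde d(\lambda_1)\ge V\ge m$.

### B.2 Rounding by Local Search

Factoring the kernel matrix gives coordinates for the $\phi_x$. Start from $N$ copies of every arm. Make feasible single additions or deletions as long as one of them multiplies the objective by more than $1.01$.

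At termination, $a_x\le0.515$ for all arms and $a_x\ge0.326$ on $T$. If $t>N$, the trace in (3) therefore exceeds $t/15$. By the first two inequalities of (4), it is at most $2td^*/N$. So $N\ge30d^*$ forces $t\le N$.

Let $\kappa=\max_x\|\phi_x\|^2$. The quantity $\log\det(D_T/\gamma)-|T|\log\frac32$ starts above $-NnV$ and increases by at least $\log1.01$ per move. It never exceeds

$$
\sup_{t\ge0}\Big[nV\log(1+t\kappa/\gamma)-t\log\tfrac32\Big]\le nV\log(1+6nV\kappa/\xi).
$$

The number of moves is therefore polynomial in $N$, $nV$ and $\log(2+\kappa/\xi)$.

### B.3 Proof of Proposition 1

Both examples use a constant task kernel and a linear arm kernel, so they belong to the model of Du et al.

**(a)** Take features $e_1,\dots,e_n$ and $\theta^*=(0,-\frac14,-n,\dots,-n)$. The uniform design shows that $\rho_1\le2n$, so a sufficiently small $\xi\le1/n$ satisfies the required condition.

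Giving weight $1/3$ to each of the first two arms and spreading the rest evenly shows that $\rho^*\le96$. As $\tilde d(\lambda_1)\le n$, the bound (1) is $O(n)$.

However, every design gives some arm weight at most $1/n$. So $\rho_1\ge n/2$, and $N_1\ge n\log n$.

**(b)** Take an integer $L\ge100$, and set $\xi=10^{-4}$ and $V=2L^2/\xi$. In $\mathbb R^{V+1}$, give agent $v$ the two features

$$
e_0+Le_v\qquad\text{and}\qquad(1-1/L)e_0+Le_v.
$$

Let $\theta^*=e_0$, and let the noise be zero. Every suboptimal arm has $g_x=e_0/L$ and gap $1/L$. All rounds therefore solve the same design problem, with

$$
\rho_r=\rho^*/L^2,\qquad\rho^*=\min_\lambda\|e_0\|^2_{A(\lambda)^{-1}}.
$$

*The value of (1).* Since $e_0^\top A(\lambda)e_0\le2$, we have $\rho^*\ge1/2$. Now let $\lambda$ be uniform on the best arms. For every vector $u$,

$$
u_0^2=\Big(\frac1V\sum_v(u_0+Lu_v)-\frac LV\sum_vu_v\Big)^2\le2u^\top M(\lambda)u+\xi\|u\|^2\le2u^\top A(\lambda)u.
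$$

Hence $\rho^*\le2$. It follows that $\sqrt{\xi\rho_1}\le\Delta_{\min}/70$, as required.

By convexity and symmetry, some optimal design gives each agent mass $1/V$. Use it in every round. For $u\perp e_0$, it has $u^\top M(\lambda_r)u=\xi\|u\|^2/2$, so $\tilde d(\lambda_r)\le1$. The bound (1) is thus $O(V^{-1}\log^2V)$.

*Valid procedures.* Consider any round, and write $N=N_r$. Let $h=L^{-1}\sum_ve_v$, where the sum runs over the agents who pull in that round. Then

$$
\|h\|^2\le N/L^2,\qquad|\phi_{s_j}^\top(e_0-h)|\le1/L\quad\text{for all }j.
$$

If (2) holds, then $\|e_0\|^2_{G_r^{-1}}\le4.4/N$. By Cauchy–Schwarz,

$$
1=\big(e_0^\top(e_0-h)\big)^2\le\frac{4.4}{N}\|e_0-h\|^2_{G_r}\le4.4\Big(\xi+\frac{2N}{V}+\frac1{L^2}\Big).
$$

This forces $N\ge V/10$.

*Arbitrary procedures.* The estimate $\hat\theta_r$ minimizes $N\xi\|\theta\|^2+\sum_j(\phi_{s_j}^\top(\theta-e_0))^2$. Comparing with $\theta=h$ gives $\|\hat\theta_r\|^2\le(N+10^4)/L^2$.

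The algorithm cannot stop unless some round discards an arm, and in that round $\|\hat\theta_r\|\ge L2^{-r}$. Step 2 then gives $N\ge4^r/L^2\ge\|\hat\theta_r\|^{-2}$. Hence $N(N+10^4)\ge L^2$, so $N=\Omega(\sqrt V)$ and $S=\Omega(V^{-1/2})$. ∎

## C Technical Tools

The proofs use the following textbook facts.

1. If $D\succ0$ and $a=u^\top D^{-1}u$, then $\det(D\pm uu^\top)=(1\pm a)\det D$. Moreover, $D-uu^\top\succ0$ exactly when $a<1$.
2. If $0\prec B\preceq C$, then $C^{-1}\preceq B^{-1}$.
3. If the $\eta_j$ are independent, zero-mean and 1-sub-Gaussian, and $\sum_jc_j^2\le\sigma^2$, then $\Pr[\sum_jc_j\eta_j\le-z]\le e^{-z^2/(2\sigma^2)}$ for all $z>0$.
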